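# The quantum sample complexity of PAC-learning intersections of halfspaces with respect to the uniform and Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that intersections of $k$ halfspaces in $n$ dimensions can be PAC-learned with respect to any Gaussian distribution from $\widetilde O(k\sqrt n/\varepsilon)$ quantum examples. This is optimal up to logarithmic factors, and about $\sqrt n$ times fewer than a classical learner needs. For halfspaces through the origin, the same bounds hold for the uniform distribution. We also show that quantum examples suffice to learn such intersections in time polynomial in $n$, $k$ and $1/\varepsilon$ with respect to every log-concave distribution.

*Keywords:* Machine learning; Sample complexity; PAC-learning; Halfspaces; Quantum examples

## 1. Introduction

A PAC learner sees points drawn from a distribution $D$ and labelled by an unknown function $f$. With probability $1-\delta$, it must return a hypothesis that disagrees with $f$ on a set of probability at most $\varepsilon$. In the quantum version of the model [4], each example arrives as a superposition of the pairs $(x,f(x))$, weighted according to $D$. Measuring it gives an ordinary example, but other measurements are allowed. The learner remains passive: it cannot ask for the label of a point of its choice.

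For a halfspace through the origin of $\mathbb R^n$ and the uniform distribution, Long [10,11] proved that the classical sample complexity is $\Theta((n+\log\frac1\delta)/\varepsilon)$. For intersections of $k$ halfspaces, $\widetilde O(kn/\varepsilon)$ classical examples suffice [3]. We know of no algorithm that learns these intersections from examples in time polynomial in $n$, $k$ and $1/\varepsilon$, even for the uniform or Gaussian distribution.

We study both the number of examples and the running time when the examples are quantum. For any Gaussian distribution, whose mean and covariance need not be known, we show that

$$\widetilde O\left(\frac{k\sqrt n}{\varepsilon}\right)$$

examples are enough. We prove a lower bound of

$$\Omega\left(\frac{k\sqrt n}{\varepsilon}\right)$$

for $k\le 2^{n/2}$ and $\varepsilon\le c/\ln^3(2k)$. A version of the algorithm that runs in polynomial time uses

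$$\widetilde O\left(\frac{k\sqrt n}{\varepsilon}+\frac{k^2}{\varepsilon^2}\right)$$

examples. With $\widetilde O(n^{3/2}k^2/\varepsilon^2)$ examples, it works for every log-concave distribution. The closest earlier result, due to Krivcenko, Nguyen and de Wolf [6], concerns a single halfspace under the Gaussian distribution.

As in [11], the learner chooses among candidate hypotheses by counting mistakes. There the candidates are fixed in advance, and the factor $n$ pays for the exponentially many of them near the target. Here they are built from the examples. A flat facet of area $\tau$ diffracts: a Fourier measurement returns, with probability roughly $\tau/t$, a vector of length about $t$ along the normal of the facet, blurred by noise of length about $\sqrt n$.

Two things stand between this picture and a proof. First, different facets can interfere. We deal with this by an inequality that uses only the fact that the target vanishes on one side of each facet. Second, narrow facets blur much more. We show that the extra blur lies in a subspace of logarithmic dimension, so that a combination of a few measurements cancels it.

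Section 2 fixes the model. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 discusses related work.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $|x|$ for Euclidean length, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_1$ for the $L^1$ norm. Throughout, $n\ge2$ and $0<\varepsilon,\delta<1/2$.

### 2.1. Learning

Let $D$ have density $p$ on $\mathbb R^n$. A *quantum example* for $K\subseteq\mathbb R^n$ is the unit vector

$$\sqrt p\,1_K\otimes|1\rangle+\sqrt p\,1_{K^c}\otimes|0\rangle\ \in\ L^2(\mathbb R^n)\otimes\mathbb C^2 .$$

The examples for $K$ and $K'$ have inner product $1-D(K\triangle K')$. Measuring position and label gives a classical example $(x,1_K(x))$ with $x\sim D$.

An algorithm $(\varepsilon,\delta)$-*learns* a class from $m$ quantum examples if, for each $K$ in the class, it turns $m$ copies of the example into a set $P$ that satisfies $D(P\triangle K)\le\varepsilon$ with probability at least $1-\delta$. We work with real numbers. Appendix B implements the polynomial-time algorithm on finitely many qubits.

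### 2.2. Halfspaces, the uniform distribution, and Fourier samples

Let $\mathcal P_{n,k}$ be the class of intersections of at most $k$ halfspaces in $\mathbb R^n$. Let $\gamma$ be the standard Gaussian distribution and $\varphi$ its density.

If the halfspaces pass through the origin, then in polar coordinates an example under $\gamma$ is a fixed radial state tensored with an example under the uniform distribution on the sphere. A hypothesis on $\mathbb R^n$ becomes one on the sphere by a weighted majority vote along each ray, which at most doubles its error. For such targets, our sample complexity bounds for $\gamma$ therefore also hold for the uniform distribution.

Put $\psi=\sqrt p\,1_K$, let $\widehat\psi(\xi)=(2\pi)^{-n/2}\int e^{-i\langle\xi,x\rangle}\psi(x)\,dx$, and let $\nu$ be the measure with density $|\widehat\psi|^2$. A *Fourier sample* is obtained from one example by measuring the label and then, if the label is 1, measuring $\xi$. If the label is 0, the sample is the zero vector. Away from zero, a Fourier sample is distributed according to $\nu$.

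### 2.3. Log-concave distributions

A distribution is *log-concave* if it has a density whose logarithm is concave. Gaussian distributions and uniform distributions on convex bodies are examples. A distribution is *isotropic* if it has mean zero and identity covariance. By Prékopa's theorem [14], integrating out variables preserves log-concavity.

The first two parts of the next lemma are in [12, Section 5]. The third is due to Nazarov and appears in [5].

**Lemma 1.** *Let $X$ be isotropic and log-concave, and let $|u|=1$.*

1. *The one-dimensional marginals of $X$ have density at most 1, and the two-dimensional marginals have density at most $C$.*
2. *$\Pr(\langle u,X\rangle\ge0)\ge1/e$ and $\Pr(|\langle u,X\rangle|>t)\le e^{1-t}$.*
3. *The integral of $\varphi$ over the boundary of an intersection of $k$ halfspaces is at most $\sqrt{2\ln k}+2$.*

We also need a crude bound on the effect of a translation.

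**Lemma 2.** *If $q$ is a log-concave density on $\mathbb R^\ell$ with variance at least $b^2$ in every direction, then $\|q-q(\cdot+h)\|_1\le C\ell|h|/b$.*

**Proof.** See Appendix A. □

## 3. PAC-learning intersections of halfspaces from quantum examples

All three upper bounds come from one algorithm. Let $\Lambda=C_0\ln\frac{2nk}{\varepsilon\delta}$, where $C_0$ is a large absolute constant.

**Theorem 3.** *Without knowledge of $D$, the class $\mathcal P_{n,k}$ can be $(\varepsilon,\delta)$-learned*

*(a) from $O(\Lambda^5k\sqrt n/\varepsilon)$ quantum examples, if $D$ is Gaussian;*

*(b) in polynomial time from $O(\Lambda^5(k\sqrt n/\varepsilon+k^2/\varepsilon^2))$ quantum examples, if $D$ is Gaussian;*

*(c) in polynomial time from $O(\Lambda^5n^{3/2}k^2/\varepsilon^2)$ quantum examples, if $D$ is log-concave.*

*The hypothesis is an intersection of $O(k\log\frac1\varepsilon)$ halfspaces.*

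No other constant below depends on $C_0$. Hence any fixed polynomial in $n,k,1/\varepsilon,1/\delta,\Lambda$ is at most $e^{\Lambda/2}$ once $C_0$ is large, and we use this without comment.

Put $\tau_0=\varepsilon/(2k\Lambda)$. The three parts differ in the choice of an integer $d$ and a scale $\sigma\le1$:

| Part | $d$ | $1/\sigma$ |
|---|---|---|
| (a) | $\lfloor9\Lambda\rfloor$ | $C\sqrt{n\Lambda}$ |
| (b) | $1$ | $C\sqrt\Lambda\,(\sqrt n+1/\tau_0)$ |
| (c) | $1$ | $Cn^{3/2}/\tau_0$ |

In each case, let

$$\beta=\frac{\sigma\tau_0}{\Lambda^{3/2}},\qquad m_1=\left\lceil\frac{Cd\Lambda}{\beta}\right\rceil,\qquad m_2=\left\lceil\frac{Cdk\Lambda^2}{\varepsilon}\right\rceil .$$

Then $m_1+m_2$ is within the bound claimed in the theorem.

We use the Vapnik–Chervonenkis inequality in its relative form (see the appendix of [3]).

**Lemma 4.** *Suppose that a family of events picks out at most $\Pi$ subsets of any $2m$ points. With probability at least $1-8\Pi e^{-c\alpha m}$, every event in the family of probability at least $\alpha$ contains more than $\alpha m/2$ of $m$ independent draws.*

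The next lemma disposes of interference. If a function vanishes beyond a hyperplane and has mass $\mu$ close to it, then it has mass comparable to $\mu$ at high frequencies, whatever it does elsewhere. The proof is the argument behind the Szegő–Kolmogorov theorem on prediction error.

**Lemma 5.** *Let $\|g\|\le1$, and suppose that $g$ vanishes where $\langle w,x\rangle>\theta$. Let $s>0$, and suppose that*

$$\int_{\langle w,x\rangle>\theta-s}|g|^2\ \ge\ \mu\ \ge\ 2e^{-\Lambda}.$$

*Then, for every $h$ with $\langle w,h\rangle=s$,*

$$\int_{|\langle\xi,h\rangle|\ge1/\Lambda}|\widehat g(\xi)|^2\,d\xi\ \ge\ \frac\mu4 .$$

**Proof.** Define a $2\pi$-periodic function $W$ by $W(\omega)=\mu/2$ for $|\omega|<1/\Lambda$ and $W(\omega)=2$ on the rest of $[-\pi,\pi]$. Then

$$\int_{-\pi}^{\pi}\ln W\ \ge\ -2+(2\pi-2)\ln2\ >\ 0 .$$

On the unit disc, consider the outer function

$$Q(z)=\exp\left(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\ln W(\omega)\,d\omega\right)=\sum_{l\ge0}q_lz^l .$$

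It has $q_0\ge1$. Since $\ln|Q|^2$ is the Poisson integral of $\ln W$, we have $|Q|^2\le2$, and $|Q(re^{i\omega})|^2\to W(\omega)$ for almost every $\omega$ as $r\uparrow1$.

For $r<1$, let $g_r(x)=\sum_lq_lr^lg(x+lh)$. Where $\langle w,x\rangle>\theta-s$, all terms with $l\ge1$ vanish, so $g_r=q_0g$ there. By Plancherel's theorem,

$$\mu\le\|g_r\|^2=\int|Q(re^{i\langle\xi,h\rangle})|^2\,|\widehat g(\xi)|^2\,d\xi .$$

Letting $r\uparrow1$ and using dominated convergence gives

$$\mu\le\frac\mu2+2\int_{|\langle\xi,h\rangle|\ge1/\Lambda}|\widehat g|^2. \qquad\square$$

For the next three lemmas, assume that $D$ is isotropic and log-concave, so that $D=\gamma$ in parts (a) and (b). Fix unit vectors $w_1,\dots,w_k$, and for $\theta\in\mathbb R^k$ write

$$K(\theta)=\{x:\langle w_j,x\rangle\le\theta_j\text{ for all }j\}.$$

Fix a target $K=K(\theta)$ with $D(K)\ge\varepsilon$. We first give each facet a weight, which plays the role of its area.

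**Lemma 6.** *There are $\tau_1,\dots,\tau_k\ge0$ with the following properties.*

1. *If $s>0$ and $\tau_js\le\varepsilon$, then $K\cap\{\langle w_j,x\rangle>\theta_j-s\}$ has probability at least $\tau_js/2$.*
2. *If $\eta\in[0,\infty)^k$ and $\sum_j\tau_j\eta_j\le\varepsilon$, then $D(K(\theta+\eta)\setminus K)\le2\varepsilon$.*

**Proof.** By Prékopa's theorem, $v\mapsto\ln D(K(\theta+v))$ is concave. It is finite near zero and nondecreasing in each coordinate, so it has a nonnegative supergradient at zero. Call this $\tau/D(K)$. Then

$$D(K(\theta+v))\le D(K)\exp\big(\langle\tau,v\rangle/D(K)\big)\qquad\text{for all }v\in\mathbb R^k.$$

Take $v=-se_j$ for the first claim and $v=\eta$ for the second, and use $1-e^{-x}\ge x/2$ and $e^x-1\le2x$ on $[0,1]$. □

Next we control the blur. For a subspace $F$, let $G$ be a centered Gaussian vector in $F^\perp$ with variance $\sigma^2$ in each direction, and put $T_Fg=\mathbb E\,g(\cdot+G)$. This operator multiplies $|\widehat g(\xi)|^2$ by $\exp(-\sigma^2\operatorname{dist}(\xi,F)^2)$. We show that a thin cap of $K$ survives this smoothing when $F$ is well chosen.

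**Lemma 7.** *Suppose that $\tau_j\ge\tau_0$. Let $s=\beta/\tau_j$ and $B=K\cap\{\langle w_j,x\rangle>\theta_j-s\}$. There is a subspace $F$ containing $w_j$, of dimension at most $d$, such that*

$$\|T_F(\sqrt p\,1_B)\|^2\ge\beta/16 .$$

**Proof.** Lemma 6 gives $D(B)\ge\beta/2$. We begin with two general estimates.

First, for any integrable $q\ge0$, Jensen's inequality and $(\sqrt a-\sqrt b)^2\le|a-b|$ give $\|\sqrt q-T_F\sqrt q\|^2\le\mathbb E\|q-q(\cdot+G)\|_1$. Therefore

$$\mathbb E\|q-q(\cdot+G)\|_1\le\tfrac14\|q\|_1\quad\text{implies}\quad\|T_F\sqrt q\|^2\ge\tfrac14\|q\|_1. \tag{1}$$

Second, let $S$ be a polyhedron in a Euclidean space that contains $F^\perp$ and has dimension at most $n$. Suppose that $\gamma(S)\ge e^{-\Lambda}$. Let its facets have outer unit normals $u_i$, and let $a_i$ be the integral of $\varphi$ over facet $i$. The $L^1$ distance between a function and its translate by $h$ is at most the total variation of its derivative along $h$. Thus

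$$\|\varphi1_S-(\varphi1_S)(\cdot+h)\|_1\le\sum_ia_i|\langle u_i,h\rangle|+\int_S|\langle x,h\rangle|\varphi .$$

By Jensen's inequality, $\exp(\mathbb E[\,|x|^2\mid S\,]/4)\le2^{n/2}/\gamma(S)$, so $\mathbb E[\,|x|\mid S\,]\le C\sqrt{n\Lambda}$. Averaging over $h=G$ gives

$$\mathbb E\|\varphi1_S-(\varphi1_S)(\cdot+G)\|_1\le\sigma\Big(\sum_ia_i\operatorname{dist}(u_i,F)+C\gamma(S)\sqrt{n\Lambda}\Big). \tag{2}$$

*Part (a).* Let $\bar x$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $B$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma$. This conditional distribution has relative entropy $\ln(1/\gamma(B))\le\Lambda$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, so

$$\tfrac12\sum_l(\lambda_l-1-\ln\lambda_l)\le\Lambda .$$

Every summand is nonnegative, and is at least $(1-\lambda_l)^2/2$ when $\lambda_l\le1$. Hence $\sum_{\lambda_l\le1}(1-\lambda_l)^2\le4\Lambda$. It follows that at most $8\Lambda$ eigenvalues are below $1/4$, and that $n-\operatorname{tr}\Sigma\le2\sqrt{n\Lambda}$. Let $F$ be spanned by $w_j$ and the eigenvectors whose eigenvalues are below $1/4$.

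Take $S=B$, and let $b_i$ be the distance from $\bar x$ to the hyperplane of facet $i$. The divergence theorem, applied to $(x-\bar x)\varphi(x)$, gives

$$\sum_ia_ib_i=\int_B\big(n-\langle x,x-\bar x\rangle\big)\varphi=\gamma(B)(n-\operatorname{tr}\Sigma)\le2\gamma(B)\sqrt{n\Lambda}. \tag{3}$$

Conditioned on $B$, the variable $\langle u_i,x-\bar x\rangle$ is centered, log-concave and at most $b_i$. By Lemma 1, it lies in $[0,b_i]$ with probability at least $1/e$, and its density is at most $1/|\Sigma^{1/2}u_i|$. So

$$b_i\ge|\Sigma^{1/2}u_i|/e\ge\operatorname{dist}(u_i,F)/(2e).$$

Together with (3), this bounds the right side of (2) by $C\sigma\gamma(B)\sqrt{n\Lambda}$. That is at most $\gamma(B)/4$ by the choice of $\sigma$, and (1) finishes this part.

*Parts (b) and (c).* Let $F$ be the line through $w_j$. Then $T_F$ acts separately on each slice $\langle w_j,x\rangle=r$. Let $q_r$ be the restriction of $p1_B$ to this slice. Call $r$ *good* if $\|q_r\|_1\ge\tau_j/4$. The other slices carry mass at most $\tau_js/4=\beta/4$, so the good ones carry at least $\beta/4$. It is enough to verify the hypothesis of (1) for each good slice.

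In part (b), $q_r$ is a multiple of $\varphi1_S$, where $S$ is an intersection of at most $k$ halfspaces in $F^\perp$ and $\gamma(S)\ge\tau_0/4$. By (2) and Lemma 1(3),

$$\frac{\mathbb E\|q_r-q_r(\cdot+G)\|_1}{\|q_r\|_1}\le C\sigma\Big(\frac{\sqrt\Lambda}{\tau_0}+\sqrt{n\Lambda}\Big)\le\frac14 .$$

In part (c), the two-dimensional marginals of $p$ are bounded by $C$. So the one-dimensional marginals of the log-concave density $q_r/\|q_r\|_1$ are bounded by $C/\tau_0$, and their variances are at least $c\tau_0^2$. By Lemma 2, the same ratio is at most $Cn\,\mathbb E|G|/\tau_0\le Cn^{3/2}\sigma/\tau_0\le1/4$. □

We can now recover each normal, with a precision that improves with the weight of its facet. The learner does not need to know $F$.

**Lemma 8.** *Draw $m_1$ Fourier samples. With probability at least $1-ke^{-\Lambda}$, for every $j$ there is a vector $v_j$ in the span of at most $d$ of them such that*

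$$|v_j-w_j|\le\frac{\tau_0}{\max\{\tau_j,\tau_0\}} .$$

**Proof.** If $\tau_j<\tau_0$, take $v_j=0$. Otherwise let $s$, $B$ and $F$ be as in Lemma 7.

Since $w_j\in F$, the function $g=T_F\psi$ vanishes where $\langle w_j,x\rangle>\theta_j$, and its restriction to $\langle w_j,x\rangle>\theta_j-s$ is $T_F(\sqrt p\,1_B)$. Apply Lemma 5 with $\mu=\beta/16$. For each $h\in F$ with $\langle w_j,h\rangle=s$, we get

$$\int_{|\langle\xi,h\rangle|\ge1/\Lambda}e^{-\sigma^2\operatorname{dist}(\xi,F)^2}\,d\nu(\xi)\ge\frac\beta{64}.$$

Points farther than $\sqrt\Lambda/\sigma$ from $F$ contribute at most $e^{-\Lambda}\le\beta/128$. So the set

$$A_h=\big\{\xi:\ \operatorname{dist}(\xi,F)\le\sqrt\Lambda/\sigma,\ \ |\langle\xi,h\rangle|\ge1/\Lambda\big\}$$

has $\nu(A_h)\ge\beta/128$.

Each $A_h$ is a fixed set intersected with a union of two halfspaces whose normals lie in $F$. These sets therefore pick out at most $(2m_1+1)^{2(d+1)}\le e^{4d\Lambda}$ subsets of any $2m_1$ points. By Lemma 4, with probability at least $1-e^{-\Lambda}$, every $A_h$ contains a sample. Suppose that this happens.

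Let $\xi_i$ range over the samples within $\sqrt\Lambda/\sigma$ of $F$, and let $\zeta_i$ be their projections onto $F$. By rescaling $h$,

$$|\langle w_j,h\rangle|\le s\Lambda\max_i|\langle\zeta_i,h\rangle|\qquad\text{for all }h\in F .$$

By the separation theorem, $w_j=\sum_ic_i\zeta_i$ with $\sum_i|c_i|\le s\Lambda$. Passing to a basic solution of the linear program that minimizes $\sum_i|c_i|$, we may assume that at most $\dim F\le d$ coefficients are nonzero. For $v_j=\sum_ic_i\xi_i$,

$$|v_j-w_j|\le s\Lambda\cdot\frac{\sqrt\Lambda}{\sigma}=\frac{\tau_0}{\tau_j}.$$

A union bound over $j$ completes the proof. □

**Proof of Theorem 3.** We obtain error $8\varepsilon$, which suffices after rescaling $\varepsilon$. The algorithm is as follows.

- Draw $m_1$ Fourier samples. Let $\mathcal H$ consist of all sets $\{x:\langle v,x\rangle\le b\}$, where $b\in\mathbb R$ and $v$ lies in the span of at most $d$ of the samples.
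- Measure $m_2$ further examples classically.
- Start with $P=\mathbb R^n$, and repeat the following $t=\lceil k\ln(1/\varepsilon)\rceil$ times. Among the members of $\mathcal H$ that contain all positive examples, choose one that excludes the most negative examples still in $P$, and intersect $P$ with it.
- Output whichever of $P$ and $\emptyset$ makes fewer mistakes on the classical examples.

When $d=1$, the third step only has to consider the directions $\pm\xi$ for the Fourier samples $\xi$, each with the tightest offset. So it takes polynomial time.

Under a change of variables $x\mapsto Ax+b$, Fourier samples change by $\xi\mapsto A^{-\top}\xi$, and $\langle\xi,x\rangle$ changes only by a constant. The algorithm therefore commutes with invertible affine maps, and we may assume in the analysis that $D$ is isotropic.

Condition on the Fourier samples. The family $\mathcal H$ picks out at most $(m_1+1)^d(2m_2+1)^{d+1}\le e^{3d\Lambda}$ subsets of any $2m_2$ points. Intersections of $t\le k\Lambda$ of its members pick out at most $e^{3dk\Lambda^2}$. By Lemma 4, except with probability $e^{-\Lambda}$, every such intersection with at most $4\varepsilon m_2$ mistakes has error below $8\varepsilon$. It remains to show that the output makes at most $4\varepsilon m_2$ mistakes.

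If $D(K)<\varepsilon$, then $\emptyset$ achieves this except with probability $e^{-\Lambda}$, by the Chernoff bound. So suppose that $D(K)\ge\varepsilon$ and that the conclusion of Lemma 8 holds. Put

$$\eta_j=\frac{2\Lambda\tau_0}{\max\{\tau_j,\tau_0\}},\qquad H_j=\{x:\langle v_j,x\rangle\le\theta_j+\eta_j/2\}\in\mathcal H .$$

We have $\tau_j\eta_j\le\varepsilon/k$, so Lemma 6 shows that $K^+=K(\theta+\eta)$ satisfies $D(K^+\setminus K)\le2\varepsilon$. Except with probability $e^{-\Lambda}$, at most $3\varepsilon m_2$ of the classical examples lie in $K^+\setminus K$.

We also have $|v_j-w_j|\le\eta_j/(2\Lambda)$. By Lemma 1, except with probability $m_2ke^{1-\Lambda}$, every classical example $x$ satisfies $|\langle v_j-w_j,x\rangle|\le\eta_j/2$ for every $j$. Then each $H_j$ contains all positive examples, and each example outside $K^+$ lies outside some $H_j$.

Consequently, whenever $P$ contains $3\varepsilon m_2+u$ negative examples with $u>0$, some $H_j$ excludes at least $u/k$ of them. The greedy choice does at least as well. After $t$ rounds, the number of mistakes is at most

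$$3\varepsilon m_2+(1-1/k)^tm_2\le4\varepsilon m_2 .$$

The failure probabilities sum to less than $\delta$. □

## 4. A matching lower bound

**Theorem 9.** *Let $n\ge16$, $k\le2^{n/2}$ and $\varepsilon\le c/\ln^3(2k)$. Any algorithm that $(\varepsilon,1/4)$-learns intersections of $k$ halfspaces through the origin with respect to $\gamma$ needs $\Omega(k\sqrt n/\varepsilon)$ quantum examples. With classical examples, it needs*

$$\Omega\left(\frac{kn}{\varepsilon\sqrt{\ln(2k)}\,\ln(1/\varepsilon)}\right).$$

**Proof.** Let $r=\lfloor\log_2k\rfloor$, $R=r+1$ and $N=n-R$. Write points as $(x_0,x',y)\in\mathbb R\times\mathbb R^r\times\mathbb R^N$. Let $z$ be a sign matrix with a row $z_u\in\{\pm1\}^N$ for each $u\in\{\pm1\}^r$. With $\eta=C_1\varepsilon$ for a constant $C_1$ chosen below, define

$$Y_u^z=\frac{\langle z_u,y\rangle}{\sqrt N},\qquad M_z=\max_u\Big(\frac{\langle u,x'\rangle}R+\eta Y^z_u\Big),\qquad K_z=\{x_0\ge M_z\}.$$

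Each $K_z$ is an intersection of $2^r\le k$ halfspaces through the origin. Given $(x',y)$, the sets $K_z$ and $K_{z'}$ disagree when $x_0$ lies between $M_z$ and $M_{z'}$.

*Distant matrices give distant targets.* Suppose that $z$ and $z'$ differ in at least $1/8$ of their entries. For a large absolute constant $A$, with probability at least $63/64$,

$$\min_i|x_i'|\ge\frac1{AR},\qquad\sum_i|x_i'|\le AR,\qquad\max_u\max\{|Y_u^z|,|Y_u^{z'}|\}\le A\sqrt R .$$

The assumption on $\varepsilon$ lets us suppose that $\eta\le A^{-2}R^{-5/2}$. On the event above, $M_z$ and $M_{z'}$ are then both attained at $u^*=\operatorname{sign}(x')$, and both have absolute value at most $A+1$.

The index $u^*$ is uniform and independent of $y$. At least $1/16$ of the rows differ in at least $N/16$ entries. For such a row, $Y_u^z-Y_u^{z'}$ is a centered Gaussian of variance at least $1/4$. So $|Y^z_{u^*}-Y^{z'}_{u^*}|\ge1/4$ with probability at least $1/32$. It follows that

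$$\gamma(K_z\triangle K_{z'})\ge\varphi(A+1)\,\eta/256,$$

which exceeds $2\varepsilon$ for a suitable $C_1$.

Now let $z$ be uniformly random, and let $K_{\hat z}$ be the member of the family closest to the learner's output. With probability at least $3/4$, the matrix $\hat z$ differs from $z$ in fewer than $1/8$ of the entries. So a uniformly random entry of $\hat z$ is wrong with probability at most $3/8$.

*Neighboring matrices give very close targets.* Let $z'$ be $z$ with entry $(u,a)$ flipped. Then $|M_z-M_{z'}|\le2\eta|y_a|/\sqrt N$, and the difference is zero unless $u$ attains one of the two maxima. The maximizer is almost surely unique. Averaging over $z$, $u$ and $a$ therefore gives

$$\bar\rho:=\mathbb E\,\gamma(K_z\triangle K_{z'})\le\frac{4\eta}{2^r\sqrt N}.$$

If two targets are at distance $\rho$, the trace distance between $m$ copies of their examples is $\sqrt{1-(1-\rho)^{2m}}\le\sqrt{2m\rho}$. Pairing each matrix with its neighbor and using Jensen's inequality, a random entry of $\hat z$ is wrong with probability at least $\frac12(1-\sqrt{2m\bar\rho})$. Hence

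$$m\ge\frac1{32\bar\rho}=\Omega\Big(\frac{k\sqrt n}\varepsilon\Big).$$

*Classical examples.* By Fano's inequality, the accuracy of $\hat z$ forces the sample to carry $\Omega(kn)$ bits of information about $z$. Each $K_z$ differs from the set obtained with $\eta=0$ on probability at most $\eta\,\mathbb E\max_u|Y_u^z|=O(\varepsilon\sqrt R)$. So the entropy of a label given its point is $O(\varepsilon\sqrt R\ln\frac1\varepsilon)$. The information in the sample is at most $m$ times this, which gives the second bound. □

## 5. Related work

Quantum examples were introduced by Bshouty and Jackson [4], who used Fourier sampling to learn DNF under the uniform distribution. For worst-case distributions, quantum examples reduce the sample complexity by only a constant factor [1].

Krivcenko, Nguyen and de Wolf [6] obtained the tight bound $\Theta(n^{1/4}/\sqrt\varepsilon)$ for one Gaussian halfspace, in the stronger model where the learner may apply a unitary that prepares examples. Our rate for $k=1$ is the square of theirs, and we do not claim the advantage for a single halfspace under $\gamma$ as new. They also use Assouad's hypercube method for their lower bound, as we do in Section 4. Montanaro and Shao [13] had earlier used high Fourier levels to learn majority functions. Liu [9] extracted normal directions from a quantum state spread over a ball. That flat faces diffract along their normals is classical in crystallography [8].

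Classical algorithms for intersections of halfspaces take polynomial time when $k$ is constant, both for the uniform distribution [2] and for log-concave distributions [15]. For the Gaussian distribution and constant $\varepsilon$, the algorithm of [5] takes time $n^{O(\log k)}$, which was improved in [16] to $\mathrm{poly}(n)\,k^{O(\log k)}$. Polynomial time is possible with membership queries, given a bound on bit complexity [7]. The greedy selection in our algorithm is the method of [3].

We have not removed the logarithmic factors. We also do not know whether the optimal number of examples is compatible with polynomial time when $k/\varepsilon$ is much larger than $\sqrt n$, or whether it suffices for all log-concave distributions.

## Appendix A. Proof of Lemma 2

After an affine change of variables, we may assume that $q$ is isotropic and $b=1$. Take the upper semicontinuous version of $q$, and let its maximum $M$ be attained at $x_0$. The set $S=\{q\ge e^{-8\ell}M\}$ is convex, and

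$$\int_{S^c}q\le e^{-4\ell}\int\sqrt{Mq}\le e^{-4\ell}\int q\Big(\frac{x+x_0}2\Big)dx=2^\ell e^{-4\ell}<0.04 .$$

If $S$ missed a point $y$ with $|y|\le1/4$, it would miss an open halfspace with $y$ on its boundary. By Lemma 1, that halfspace has probability at least $1/e-1/4>0.04$. So $S$ contains every such $y$.

For $|y|\le1/4$ and $0<\lambda\le1/2$, log-concavity now gives $q((1-\lambda)x+\lambda y)\ge e^{-8\ell\lambda}q(x)$. Let $q_y$ be the density of $(1-\lambda)X+\lambda y$, where $X\sim q$. Then $q\ge e^{-10\ell\lambda}q_y$, and so $\|q-q_y\|_1\le20\ell\lambda$. Since $q_y$ is the translate of $q_0$ by $\lambda y$,

$$\|q-q(\cdot-\lambda y)\|_1\le\|q-q_y\|_1+\|q_0-q\|_1\le40\ell\lambda .$$

For $0<|h|\le1/8$, take $\lambda=4|h|$ and $y=-h/\lambda$. For larger $h$ the claim is trivial. □

## Appendix B. Finite precision

Precision has a meaning only once a scale is fixed, so let $D$ be isotropic. Divide $[-L/2,L/2]^n$ into cubical cells $E$ of side $\Delta$, where $L$ and $1/\Delta$ are powers of two. Let $x_E$ be the center of $E$. A *grid example* is the normalization of

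$$\sum_E\sqrt{D(E)}\,|E\rangle\,|1_K(x_E)\rangle .$$

Identify $|E\rangle$ with the normalized indicator function of $E$.

The mass outside the box is $O(n/L^2)$. By Lemma 2, averaging $p$ over cells, one coordinate at a time, changes it by $O(n^2\Delta)$ in $L^1$. The cells that meet one of the $k$ hyperplanes have mass $O(k\sqrt n\Delta)$. So the squared distance between a grid example and a true example is $O(n/L^2+n^2\Delta+k\sqrt n\Delta)$.

On a grid example, position is measured by measuring $E$ and choosing a uniform point in it. For a step function with amplitudes $\alpha_E$, the Fourier variable modulo $(2\pi/\Delta)\mathbb Z^n$ has density proportional to $|\sum_E\alpha_Ee^{-i\langle\xi,x_E\rangle}|^2$. To sample it, choose $\omega$ uniformly from $[0,2\pi/L)^n$ and multiply $\alpha_E$ by $e^{-i\langle\omega,x_E\rangle}$. Then apply the quantum Fourier transform in each coordinate, and add $\omega$ to the measured frequency. Report the representative in $[-\pi/\Delta,\pi/\Delta)^n$.

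This reduction rarely changes a true Fourier sample. By Lemmas 1 and 2, $\|\psi-\psi(\cdot+h)\|^2\le(Cn+k)|h|$. Averaging Plancherel's identity over $h\in[0,\Delta]e_i$ gives $\nu(|\xi_i|\ge\pi/\Delta)\le(Cn+k)\Delta$. With $L$ and $1/\Delta$ of order $e^{C\Lambda}$, the joint distribution of all measurement outcomes thus changes by at most $e^{-\Lambda}$.

Finally, let $d=1$. Fourier samples of length below 1 may be discarded, because those used in Lemma 8 have length at least $1/(s\Lambda)\ge1$. The algorithm's choices depend only on the signs of $\langle\xi,x-x'\rangle$, for Fourier samples $\xi$ and distinct classical examples $x,x'$. By Lemma 1, with probability at least $1-e^{-\Lambda}$, all these numbers exceed $e^{-C\Lambda}$ in absolute value. Rounding to $O(\Lambda)$ bits then changes none of the choices, and changes each output halfspace on a set of probability at most $e^{-\Lambda}$. Parts (b) and (c) of Theorem 3 therefore hold with $O(n\Lambda)$ qubits per example and polynomially many gates.
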